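# Sharp Thresholds for Separate Decoding of Items in Noisy Group Testing with I.I.D. Columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing with separate decoding, each item is classified from the test outcomes and its own column of the test matrix. Under Bernoulli designs this is known to lose a constant factor in rate, equal to $\log 2$ in the noiseless case. We allow the columns to be i.i.d. from an arbitrary distribution, with $k=\Theta(p^\theta)$ defectives among $p$ items and $\theta\in(0,1)$. For every finite-output noise channel applied to the OR of the tested items, we determine the optimal number of tests to first order, for exact recovery and for one-sided or two-sided partial recovery. Above the threshold a polynomial-time decoder succeeds. Below it, every such design and separate decoder fails with probability tending to one. When both kinds of error are allowed, separate decoding attains the channel capacity with $O(\log p)$ table look-ups per item. Noiseless exact recovery takes $\max\{k\log p/\log 2,\ k\log k/(\log 2)^2\}$ tests, which is the joint decoding optimum for $\theta\ge\log 2$. Under symmetric noise, the exact recovery threshold equals the best published joint decoding bound for all $\theta\ge 3/4$.

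## I. Introduction

Group testing seeks a small set $S\subset\{1,\dots,p\}$ of defective items by testing pools of items. A noiseless test reports whether its pool meets $S$. In the non-adaptive problem, all pools are fixed in advance as the rows of a matrix $\mathbf X\in\{0,1\}^{n\times p}$, and the aim is to make $n$ small.

Scarlett and Cevher [1] analyzed the rule of Malyutov and Mateev [2], which decides on item $j$ using only the column $\mathbf X_j$ and the outcome vector $\mathbf Y$. For Bernoulli matrices, with no noise or symmetric noise, they reached a fraction $\log 2$ of the optimal rate under two-sided partial recovery. For exact recovery they reached that fraction as $\theta\to0$. They asked for converse bounds that concern the error probability and that go beyond Bernoulli testing.

We find the limits of separate decoding when the distribution of the columns may be chosen freely. The factor $\log 2$ then disappears, and the thresholds differ from those of joint decoding in a simple way.

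### A. Problem Setup

The set $S$ is uniform among sets of size $k=\Theta(p^\theta)$, with $\theta\in(0,1)$ fixed. Given $S$ and $\mathbf X$, the outcomes are independent, and a test with $m$ defectives has outcome law $W_m$ on a finite alphabet $\mathcal Y$. The laws $W_0,W_1,\dots$ do not depend on $p$ and are not all equal. They and $k$ are known.

The noise is of **OR type** if $W_m=W_1$ for all $m\ge1$. This covers the noiseless, symmetric, Z, reverse Z and erasure models.

Fix $\alpha_{\rm pos}\ge0$ and $\alpha_{\rm neg}\in[0,1)$. The error probability of an estimate $\hat S$ is
$$P_{\rm e}=\mathbb P\big[\,|\hat S\setminus S|>\alpha_{\rm pos}k\ \text{ or }\ |S\setminus\hat S|>\alpha_{\rm neg}k\,\big].$$
Exact recovery is the case $\alpha_{\rm pos}=\alpha_{\rm neg}=0$. We summarize the criterion by two exponents:
$$A=\begin{cases}1&\alpha_{\rm pos}=0\\1-\theta&\alpha_{\rm pos}>0,\end{cases}\qquad B=\begin{cases}\theta&\alpha_{\rm neg}=0\\0&\alpha_{\rm neg}>0.\end{cases}$$
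Logarithms are natural. We write $H_2$ and $D_2$ for binary entropy and binary divergence, and we identify a column with its set of tests.

### B. Separate Decoding of Items

A *separate scheme* consists of a distribution $\mu$ on $\{0,1\}^n$ and functions $\phi_1,\dots,\phi_p$. The columns are drawn i.i.d. from $\mu$, and item $j$ is accepted as defective if $\phi_j(\mathbf X_j,\mathbf Y)=1$. The functions may depend on $\mu$, but not on the other realized columns. Bernoulli, constant-weight and near-constant-weight designs are particular choices of $\mu$.

Some restriction on the design is necessary. If the matrix is deterministic, it can be built into each $\phi_j$, and separate decoding is then the same as joint decoding.

### C. Related Work

**Separate decoding.** The gap between separate and joint decoding under Bernoulli designs is studied in [1], [3]. With constant or near-constant column weights, the COMP rule is a separate decoder. It achieves noiseless exact recovery with $k\log p/(\log2)^2$ tests [4], and its noisy version is analyzed in [5]. Together with [1], these are the best bounds for separate decoding that we know of.

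**Joint decoding.** Coja-Oghlan et al. [6] found the noiseless exact recovery threshold over all designs and attained it by spatial coupling. For OR-type noise with binary outputs, [7] attains capacity under two-sided partial recovery. The same paper attains, in polynomial time, the exact recovery threshold of the constant-weight design; see also [8]. McMorrow and Scarlett [9] settled the noiseless one-sided criteria. Spatial coupling has also been applied to threshold tests [10]. All of these results concern decoders that know the whole matrix.

**Origins of our techniques.** Hashing items into a common codebook, and the counting bound that goes with it, come from approximate membership testing [11]. Common codebooks also underlie unsourced random access [12]. The coupled design, its seed, the clean-up step and the use of expansion follow [6], [7]. Concatenated designs go back to [13]. Correlation inequalities were used for group testing converses in [6], [14].

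### D. Contributions

For $\nu>0$ and $s\in(0,1)$, let $N\sim{\rm Poi}(\nu)$ and $Y\sim W_N$. Define $I(\nu)=I(N;Y)$, $C=\sup_\nu I(\nu)$, and
$$\psi(s,\nu)=-\nu\log\mathbb E\sum_{y}W_N(y)^sW_{N+1}(y)^{1-s}.$$
For OR-type noise, $C$ is the capacity of the channel $(W_0,W_1)$. Our threshold is
$$n^*=\frac{(1-\alpha_{\rm neg})\,k\log p}{R},\qquad R=\sup_{\nu,s}\ \min\left\{\frac{I(\nu)}{A},\ \frac{\psi(s,\nu)}{sA+(1-s)B}\right\}.\tag{1}$$

- **Achievability (Theorem 1).** A separate scheme with total decoding time $O(np\log p)$ succeeds above $n^*$. This holds for OR-type noise, and for general noise whenever $A\ge B$, which includes exact recovery.
- **Fast decoding (Theorem 2).** We give an explicit rate achieved with $O(\log p)$ look-ups per item in a table of constant size. It equals $R$ whenever $\alpha_{\rm neg}>0$.
- **Converse (Theorem 3).** For OR-type noise, every separate scheme has $P_{\rm e}\to1$ below $n^*$.

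The table shows the noiseless case. Entries are multiples of $k\log p/(\log2)^2$, and any allowed error fractions are taken small.

| Errors allowed | Earlier separate decoders [1], [4] | Separate threshold (this paper) | Joint threshold [6], [9] |
|---|---|---|---|
| None | $1$ | $\max\{\log2,\theta\}$ | $\max\{(1-\theta)\log2,\theta\}$ |
| False positives | $1-\theta$ | $\max\{(1-\theta)\log2,\min(\theta,1-\theta)\}$ | same as separate |
| False negatives | $1$ | $\log2$ | $(1-\theta)\log2$ |
| Both | $1-\theta$ | $(1-\theta)\log2$ | same as separate |

## II. Achievability Results

We first construct a test for a single item. Both achievability theorems follow from it.

### A. Additional Notation

Fix $\nu$. For $u\in[0,\nu]$, let $K\sim{\rm Poi}(u)$ and $K'\sim{\rm Poi}(\nu-u)$ be independent. They count the identified and the unidentified defectives in a test. For $b\in\{0,1\}$, let $P^b_u$ be the law of $(K,Y)$ when $Y\sim W_{K+K'+b}$, and put $J(u)=D(P^1_u\|P^0_u)$.

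**Lemma 1** *(Chain rule).* The function $J$ is continuous on $[0,\nu)$, and
$$\int_0^\nu J(u)\,du=I(\nu),\qquad \lim_{s\downarrow0}\frac{\psi(s,\nu)}{s}\ge I(\nu).$$

The proof is in Appendix A. It follows that $R=C/A$ when $B=0$.

### B. Initial Bound for a Single Item

Call a probability *negligible* if it is $k^{-\omega(1)}$. Consider one queried item and $k'$ other items that are defective. We write $\mathbb E_1$ when the queried item is defective and $\mathbb E_0$ when it is not. In each case $k'$ may be random and independent of the columns, provided that $|k'-k|>k^{2/3}$ has negligible probability.

**Lemma 2** *(Single-item score).* Fix $\nu$, $s$, $\eta>0$, $a\in(0,I(\nu))$ and $\psi'\in(0,\psi(s,\nu))$. Let $\Lambda=\Theta(\log k)$ and $M=ke^{a\Lambda+o(\Lambda)}$. For large $k$, there are a codebook of between $M$ and $M+O(1)$ distinct nonzero columns, of length at most $(1+\eta)k\Lambda$, and a real score $L(\mathbf x,\mathbf y)$ with the following property.

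Draw all columns independently and uniformly from the codebook. Let $\mathcal E$ be the event that the queried item has the same column as another defective. Then its score satisfies
$$\mathbb E_0[e^{(1-s)L}\mathbb 1_{\mathcal E^c}]\le e^{-\psi'\Lambda},\qquad \mathbb E_1[e^{-sL}\mathbb 1_{\mathcal E^c}]\le e^{-\psi'\Lambda},\qquad \mathbb P[\mathcal E]\le\frac{2k}{M}.\tag{2}$$
For OR-type noise, the second bound holds without the indicator. Given $\mathbf y$, the scores of all codewords can be computed in time $O(M\Lambda)$.

*Proof.* **Step 1: Score functions.** By Lemma 1, there are an integer $w$ and $\delta>0$ with $\frac\nu w\sum_{i=0}^{w-1}J(i\nu/w)>a+4\delta$. By the Donsker–Varadhan formula, there are bounded functions $f_i(K,Y)$ with
$$\mathbb E_{P^0_{i\nu/w}}[e^{f_i}]\le1,\qquad \frac\nu w\sum_{i=0}^{w-1}\mathbb E_{P^1_{i\nu/w}}[f_i]>a+4\delta.\tag{3}$$

For some $\nu_0>0$, the two laws $V^b=\mathbb E W_{{\rm Poi}(\nu_0)+b}$, $b=0,1$, differ. Otherwise, comparing power series in $\nu_0$ would make all $W_m$ equal. Choose a bounded $f_*(Y)$ and a constant $\kappa_0$ with
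$$\mathbb E_{V^0}[e^{f_*}]\le1,\qquad \kappa_0\,\mathbb E_{V^1}[f_*]>a+4\delta.\tag{4}$$

Fix $\psi''\in(\psi',\psi(s,\nu))$. Clipping $\log(W_{N+1}(Y)/W_N(Y))$ at a large level gives, by dominated convergence, a bounded $h(N,Y)$ with
$$\mathbb E_{P^0_\nu}[e^{(1-s)h}]<e^{-\psi''/\nu},\qquad \mathbb E_{P^1_\nu}[e^{-sh}]<e^{-\psi''/\nu}.\tag{5}$$
All these functions can be taken constant outside a finite set. Let $F$ bound their absolute values. Fix $\epsilon\in(0,\nu)$ with $4\epsilon F\le\delta$ and $2\epsilon F<\psi''-\psi'$.

**Step 2: Codebook.** Fix a large constant $G>w$ and round $M$ up to a multiple of $G$. Split the labels $1,\dots,M$ into $G$ equal groups. Label $l$ receives a random codeword $\mathbf x_l$ as follows.

A *layer* is a set of tests. Every label that uses a layer joins exactly one of its tests, uniformly and independently. There are two kinds of layers:

- For $g=1,\dots,G$, compartment $g$ has $\lceil\nu\Lambda/w\rceil$ layers of $\lceil wk/(G\nu)\rceil$ tests each. It is used by groups $g,\dots,g+w-1$, modulo $G$.
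- Each group $g<w$ also has $\lceil\kappa_0\Lambda\rceil$ seed layers of $\lceil k/(G\nu_0)\rceil$ tests each, used by no other group.

The number of tests is $(1+w\kappa_0/(G\nu_0)+o(1))k\Lambda$. This is at most $(1+\eta)k\Lambda$ if $G$ is large.

**Step 3: Score.** We select a set of labels, one group at a time in the order $1,\dots,G$.

For a label $l$ in group $g<w$, let $\hat T_l$ be the sum of $f_*(Y_t)$ over its seed tests. For $l$ in group $g\ge w$, let $\hat T_l$ be the sum of $f_i(\hat K_t,Y_t)$ over $0\le i<w$ and over the tests $t\in\mathbf x_l$ in compartment $g-i$. Here $\hat K_t$ counts the selected labels of groups $g-i,\dots,g-1$ that lie in $t$. Select $l$ if $\hat T_l>(a+2\delta)\Lambda$.

After all groups are processed, define
$$L(\mathbf x_v,\mathbf Y)=\sum_t h(\hat N_t,Y_t).$$
The sum is over the non-seed tests of $v$, and $\hat N_t$ counts the selected labels other than $v$ in $t$. With counters kept for each test, the total time is $O(M\Lambda)$.

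**Step 4: A reference system.** Fix the label $v$ of the queried item. The *reference system* consists of the other defectives, after deleting any that drew label $v$. Its counts and outcomes do not depend on $\mathbf x_v$.

System 0 is the reference system. System 1 adds one defective with label $v$ and resamples the outcomes on $\mathbf x_v$ only. Off $\mathcal E$, these are the true systems under the two hypotheses. For OR-type noise, a defective query gives system 1 on $\mathcal E$ as well. It therefore suffices to bound the two exponential moments in systems 0 and 1.

The *multiplicity* of a label is the number of reference defectives that carry it. The number of draws that equal $v$ or repeat an earlier draw is dominated by ${\rm Bin}(k',k'/M)$, whose mean is $k^{1-\Omega(1)}$. So for a small constant $c>0$, except with negligible probability, there are at most $k^{1-c}$ such draws, and each group has $(1+o(1))k/G$ labels of multiplicity one. Condition on such a draw of labels.

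The layers are now independent. Fix $r=O(1)$ labels of multiplicity at most one, and consider one layer. With probability $1-o(1)$, those that use it occupy distinct tests that contain no repeated label. The numbers of other defectives from each participating group in these tests converge jointly, in total variation, to independent Poisson variables. Their means are $\nu/w$, or $\nu_0$ in a seed layer.

The score functions are bounded and only $O(\Lambda)$ layers are involved. We conclude:

> $(\ast)$ Joint exponential moments of the scores of $r$ labels, computed with the true reference counts, equal those of the independent Poisson model up to a factor $e^{o(\Lambda)}$, uniformly in the labels.

**Step 5: Few labels are fragile.** Let $T_l$ be $\hat T_l$ computed from the reference outcomes and the true reference counts. Call $l\ne v$ *fragile* in any of these cases:

- its multiplicity is at least two;
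- its multiplicity is zero and $T_l>(a+\delta)\Lambda$;
- its multiplicity is one and $T_l\le(a+3\delta)\Lambda$.

By (3), (4), $(\ast)$ and Chernoff's bound, $r$ given labels of multiplicity zero are all fragile with probability at most $e^{-r(a+\delta)\Lambda+o(\Lambda)}$. For $r$ labels of multiplicity one, the bound is $e^{-rc'\Lambda+o(\Lambda)}$, where $c'>0$ does not depend on $r$.

After decreasing $c$, the $r$-th factorial moment of each of these two counts is $O(k^{(1-2c)r})$. So each count exceeds $k^{1-c}$ with probability $O(k^{-cr})$. Since $r$ is arbitrary, the set $\mathcal B_0$ of fragile labels has size at most $3k^{1-c}$, except with negligible probability.

**Step 6: Errors do not spread.** For a set $\mathcal B$ of labels, let $\Gamma(\mathcal B)$ be the union of their codewords. Suppose $|\mathcal B|\le k^{1-c/2}$. A codeword drawn independently of $\Gamma(\mathcal B)$ has at least $\epsilon\Lambda$ tests in $\Gamma(\mathcal B)$ with probability at most
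$$\beta=2^{O(\Lambda)}k^{-c\epsilon\Lambda/2}=k^{-\omega(1)}.\tag{6}$$
As $M=k^{O(1)}$, the union bound $\sum_{b\ge1}(M^2\beta)^b$ is negligible. We may therefore assume the following expansion property: for every nonempty $\mathcal B$ of size at most $k^{1-c/2}$, fewer than $|\mathcal B|$ other labels have $\epsilon\Lambda$ or more tests in $\Gamma(\mathcal B)$. In particular, any two codewords share fewer than $\epsilon\Lambda$ tests and are distinct.

Form $\mathcal B_g$ from $\mathcal B_{g-1}$ by adding the labels $l\ne v$ of group $g$ that have at least $\epsilon\Lambda$ tests in $\Gamma(\mathcal B_{g-1})$. Expansion gives $|\mathcal B_G|\le 3\cdot2^Gk^{1-c}\le k^{1-c/2}$.

We claim that, in both systems, a label $l\notin\mathcal B_g\cup\{v\}$ of group $g$ is selected exactly when its multiplicity is one. By induction on $g$, the terms of $\hat T_l$ and $T_l$ agree outside $\Gamma(\mathcal B_{g-1})\cup\mathbf x_v$. Fewer than $2\epsilon\Lambda$ tests of $l$ lie in this set. Hence $|\hat T_l-T_l|\le4\epsilon F\Lambda\le\delta\Lambda$. Since $l$ is not fragile, the claim follows.

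**Step 7: The queried label.** By the claim, $\hat N_t$ equals the reference count $N_t$ outside $\Gamma(\mathcal B_G)$. This set was defined without $\mathbf x_v$. By (6), it contains fewer than $\epsilon\Lambda$ tests of $v$, except with negligible probability. In that case $L$ is within $2\epsilon F\Lambda$ of $\sum_t h(N_t,Y_t)$.

In system $b$, the pairs $(N_t,Y_t)$ along $\mathbf x_v$ are independent, their laws tend to $P^b_\nu$, and there are at least $\nu\Lambda$ of them. Also $e^{|L|}\le k^{O(1)}$ always. By (5), both exponential moments, averaged over the codebook, are at most
$$e^{-(\psi''-2\epsilon F)\Lambda}+k^{-\omega(1)}=o(e^{-\psi'\Lambda}).$$
Average over $v$ and apply Markov's inequality. With probability $1-o(1)$, the codebook has distinct columns and satisfies the first two bounds in (2). The third is a union bound. ∎

### C. Asymptotic Analysis

**Theorem 1** *(Achievability).* Suppose that the noise is of OR type or that $A\ge B$. If $n\ge(1+\eta)n^*$ for a fixed $\eta>0$, then some separate scheme has $P_{\rm e}\to0$. It uses the same function $\phi$ for all items and decodes all of them in time $O(np\log p)$.

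*Proof.* If $\alpha_{\rm neg}>0$, take $\alpha'$ slightly below $\alpha_{\rm neg}$; otherwise take $\alpha'=0$. With probability $\alpha'$, an item receives the zero column and is rejected. This device is standard; see [9, Cor. 1]. Call the remaining items *active*, and put $k_1=(1-\alpha')k$.

Take $R'$ slightly below $R$. Choose $\nu,s,\psi'$ with
$$I(\nu)>R'A,\qquad \psi(s,\nu)>\psi'>R'(sA+(1-s)B).$$
Apply Lemma 2 with $k_1$ in place of $k$, and with $\Lambda=(\log p)/R'$, $a=R'A$ and $M=k_1p^A\log p$. Active items draw uniformly from the codebook. If all the slacks are small, at most $(1+\eta)n^*$ tests are used.

Accept an active item when $L(\mathbf X_j,\mathbf Y)>\tau:=(A-B)\log p$. By (2), a non-defective is accepted with probability at most
$$2k_1/M+e^{-(1-s)\tau-\psi'\Lambda}=o(p^{-A}).$$
Under OR-type noise, an active defective is rejected with probability at most $e^{s\tau-\psi'\Lambda}=o(p^{-B})$. Under general noise we add $\mathbb P[\mathcal E]=o(p^{-A})$, which is $o(p^{-B})$ when $A\ge B$.

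So the expected number of errors of each kind among active items is $o(1)$ if that kind is forbidden, and $o(k)$ if it is allowed. With high probability, $\alpha'k+o(k)$ defectives are inactive, and none are if $\alpha'=0$. Markov's inequality gives $P_{\rm e}\to0$.

Computing all scores and matching the columns to codewords takes time $O(M\Lambda+np)=O(np\log p)$. ∎

### D. Decoding by Table Look-Up

The decoder of Theorem 1 never sees another item's column, but it processes a large codebook. The next decoder has the additive form used in [1], [2], with blocks of constant length in place of single tests. Define
$$R_{\rm tab}=\sup_{\nu,s}\frac{\min\{sI(\nu),\ \psi(s,\nu)\}}{sA+(1-s)B},$$
where $s\in(0,1)$ for OR-type noise and $s\in(0,\frac12]$ otherwise.

**Theorem 2** *(Logarithmic time per item).* For any noise model of Section I-A and any fixed $\eta>0$, some separate scheme has $P_{\rm e}\to0$ with
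$$n\le(1+\eta)\frac{(1-\alpha_{\rm neg})k\log p}{R_{\rm tab}}.$$
Each item reads $O(\log p)$ outcomes and thresholds a sum of $O(\log p)$ entries of a table whose size does not depend on $p$. If $\alpha_{\rm neg}>0$, then $R_{\rm tab}=R=C/A$.

*Proof.* Take $R'$ slightly below $R_{\rm tab}$. Choose $\nu$, $s$, $a<I(\nu)$ and $\psi'<\psi(s,\nu)$ with
$$E:=\min\{sa,\psi'\}>R'(sA+(1-s)B).$$
Apply Lemma 2 with a large constant $k_0$ in place of $k$, and with $k'\sim{\rm Poi}(k_0)$, $\Lambda_0=\log k_0$ and $M=k_0e^{a\Lambda_0}$. This gives a fixed codebook of some length $n_0$.

Let $\tilde L$ be the score clipped above at $a\Lambda_0$. If the noise is not of OR type, clip it below at $-a\Lambda_0$ as well. For OR-type noise, (2) gives
$$\mathbb E_0[e^{(1-s)\tilde L}]\le e^{-\psi'\Lambda_0}+2e^{-sa\Lambda_0},\qquad \mathbb E_1[e^{-s\tilde L}]\le e^{-\psi'\Lambda_0}+e^{-sa\Lambda_0}.$$
For general noise, the right-hand sides gain the terms $e^{-(1-s)a\Lambda_0}$ and $2e^{-(1-s)a\Lambda_0}$ respectively, and $s\le\frac12$. In all cases both moments are at most $4e^{-E\Lambda_0}$.

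Define active items and $k_1$ as before. Use $\ell=\lceil\log p/(R'\Lambda_0)\rceil$ rounds, each with $\lceil k_1/k_0\rceil$ blocks of $n_0$ tests. In each round, every active item independently picks a uniform block and places a uniform codeword in it. Its total score is the sum of its $\ell$ values of $\tilde L$. With small slacks, the number of tests is as claimed.

Condition on the number of other active defectives, which is $(1+o(1))k_1$ except with negligible probability. The rounds are independent. The number of other defectives in the item's block tends to ${\rm Poi}(k_0)$ in total variation, and $\tilde L$ is bounded. So both moments of the total score are at most $(5e^{-E\Lambda_0})^\ell$. For large $k_0$ this is $o(p^{-sA-(1-s)B})$. Threshold at $(A-B)\log p$ and conclude as in Theorem 1.

The last assertion follows from Lemma 1 on letting $s\downarrow0$. ∎

### E. Applications to Specific Models

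**Noiseless model.** Here $I(\nu)=H_2(e^{-\nu})$ and $\psi(s,\nu)=-\nu\log(1-e^{-\nu})$. Both are largest at $\nu=\log2$, so
$$R=\min\left\{\frac{\log2}{A},\ \frac{(\log2)^2}{\min(A,B)}\right\},$$
with the second term infinite if $B=0$. This gives the table in Section I-D.

For exact recovery, the choice $s=\log2$ shows that table look-up needs only a fraction $\log2+(1-\log2)\theta<1$ of the tests used by COMP.

**Symmetric noise model.** Suppose each noiseless outcome is flipped with probability $\rho\in(0,\frac12)$, so that $C=\log2-H_2(\rho)$. When false negatives are allowed, Theorem 2 replaces the denominator $C\log2$ in [1, Cor. 4] by $C$.

For exact recovery, the joint decoder of [7] uses $k\log p/R_{\rm joint}$ tests, where
$$R_{\rm joint}=\sup_{\nu,s}\min\left\{\frac{I(\nu)}{1-\theta},\ \frac{\psi(s,\nu)}{s+(1-s)\theta}\right\}.$$
(The second term is written in [7] as a pair of divergence conditions; identity (7) below converts between the two forms.) Thus the only change under separate decoding is that $\log p$ replaces $\log(p/k)$ in the information term.

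**Corollary 1** *(Symmetric noise, exact recovery).* For every $\rho\in(0,\frac12)$, we have $(1-\theta)R_{\rm joint}\le R\le R_{\rm joint}$. If $\theta\ge3/4$, then $R=R_{\rm joint}$.

*Proof.* The inequalities follow from the definitions. For the equality, put $z=e^{-\nu}$. Then $\psi(s,\nu)=\log z\,\log(1-\sigma z)$, where
$$\sigma=1-\rho^s(1-\rho)^{1-s}-\rho^{1-s}(1-\rho)^s\le1-2\sqrt{\rho(1-\rho)}\le C/\log2.$$
The last step is the standard bound $H_2(\rho)\le2\log2\sqrt{\rho(1-\rho)}$.

For each $s$, the function $\psi$ is largest at some $z\in[1/e,1/2]$. Indeed, on $(0,1/e]$ it is the product of the increasing functions $-z\log z$ and $-\log(1-\sigma z)/z$. On $[1/2,1)$ it is the product of the decreasing functions $\log z\log(1-z)$ and $\log(1-\sigma z)/\log(1-z)$.

Convexity in $\sigma$ gives $\psi\le\sigma(\log2)^2\le C\log2$. On the other hand, for $z\in[1/e,1/2]$,
$$I(\nu)=\sum_{j\ge1}\frac{(1-2\rho)^{2j}\big(1-(1-2z)^{2j}\big)}{2j(2j-1)}\ge4z(1-z)C\ge0.93\,C.$$
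If $\theta\ge3/4$, then $\psi/(s+(1-s)\theta)\le\frac43C\log2<I(\nu)$ on this interval. So both $R$ and $R_{\rm joint}$ equal the supremum of their common second term. ∎

The range $\theta\ge3/4$ is conservative. For $\rho=0.11$, numerical evaluation indicates that $R=R_{\rm joint}$ from about $\theta=0.12$, and that $R_{\rm tab}=R_{\rm joint}$ from about $\theta=0.62$.

## III. Converse Results

An arbitrary $\mu$ may give the tests different densities and may correlate them. The next two lemmas handle these two possibilities.

### A. Initial Bounds

For $\kappa\in[0,1]$ and $z\in(0,1)$, let $q_\kappa(z)$ be the unique $q\in[0,z]$ with $(1-\kappa)D_2(q\|z)=\kappa q$. Put $c_\kappa(z)=q_\kappa(z)+D_2(q_\kappa(z)\|z)$. Then
$$q_\kappa(z)=(1-\kappa)c_\kappa(z),\qquad D_2(q_\kappa(z)\|z)=\kappa c_\kappa(z).$$

**Lemma 3** *(Concavity).* For every $\kappa\in[0,1]$, the function $c_\kappa(z)\log(1/z)$, extended by zero at $z=0$ and $z=1$, is concave on $[0,1]$.

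The proof is in Appendix B. The next lemma follows from a known comparison for positively dependent sums [15]; we include its short proof.

**Lemma 4** *(Lower tails).* Let $E_1,\dots,E_r$ be $\{0,1\}$-valued non-increasing functions of independent random variables. Let $E_1',\dots,E_r'$ be independent with the same marginals. For every integer $m\ge0$,
$$\mathbb P\Big[\sum_tE_t\le m\Big]\ge\frac1{m+1}\,\mathbb P\Big[\sum_tE'_t\le m\Big].$$

*Proof.* Take the two families independent. Let $f$ be convex and $\Sigma=E_2+\dots+E_r$. Then
$$f(\Sigma+E_1)=f(\Sigma)+E_1\,[f(\Sigma+1)-f(\Sigma)].$$
The bracket is non-decreasing in $\Sigma$, so Harris's inequality [16] gives $\mathbb Ef(\Sigma+E_1)\ge\mathbb Ef(\Sigma+E_1')$. Repeat with the convex function $x\mapsto\mathbb Ef(x+E_1')$, until every variable is replaced. Finally take $f(x)=(m+1-x)_+$. On the nonnegative integers it lies between $\mathbb 1\{x\le m\}$ and $(m+1)\mathbb 1\{x\le m\}$. ∎

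### B. Asymptotic Analysis

**Theorem 3** *(Strong converse).* Suppose that the noise is of OR type and that $n\le(1-\eta)n^*$ for a fixed $\eta\in(0,1)$. Then every sequence of separate schemes has $P_{\rm e}\to1$.

*Proof.* List the defectives in uniformly random order as $j_1,\dots,j_k$, with columns $\xi_1,\dots,\xi_k$. Because the columns are i.i.d., the sequence $(j_i)$ is independent of $((\xi_i),\mathbf Y)$. Note that $n=O(k\log p)$.

**Step 1: The decoders accept few columns.** Define
$$\pi_j(\mathbf y)=\mu\{\mathbf x:\phi_j(\mathbf x,\mathbf y)=1\},\qquad \pi(\mathbf y)=\frac1p\sum_j\pi_j(\mathbf y),\qquad \pi_*=p^{-A}\log p.$$
Given $S$ and $\mathbf Y$, the number of false positives is a sum of independent indicators with mean $\sum_{j\notin S}\pi_j(\mathbf Y)$. Since $S$ is independent of $\mathbf Y$, Markov's inequality shows that this mean is at least $p\pi(\mathbf Y)/2$ with probability at least $1-2k/p$.

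We have $p\pi_*/(1+\alpha_{\rm pos}k)\to\infty$. By Chebyshev's inequality, the probability that the scheme succeeds while $\pi(\mathbf Y)>\pi_*$ is $o(1)$. We may therefore make all decoders reject whenever $\pi(\mathbf y)>\pi_*$. From now on $\pi(\mathbf y)\le\pi_*$ for every $\mathbf y$. We show that there are then more than $\alpha_{\rm neg}k$ false negatives with high probability.

**Step 2: Dense tests and heavy columns.** Call test $t$ *dense* if $k\mu\{\mathbf x:t\in\mathbf x\}>\log^2p$. Draw the outcomes of dense tests from $W_1$ regardless of the columns. This changes the model by at most $ne^{-\log^2p}=o(1)$ in total variation.

Call a column *heavy* if it has more than $\Delta=\log^4p$ non-dense tests, and *light* otherwise. By Markov's inequality, heavy columns have $\mu$-mass $O(1/\log p)$. Condition on which $\xi_i$ are heavy and on their values. With high probability, $k'=(1-o(1))k$ light columns remain. Reindex them as $\xi_1,\dots,\xi_{k'}$. They are i.i.d. with a law $\mu'\le2\mu$. All estimates below are uniform over such conditionings.

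Call a test *live* if it is not dense and contains no heavy defective. For a live test, put
$$\nu_t=k'\mu'\{\mathbf x:t\in\mathbf x\}\le2\log^2p,\qquad z_t=e^{-\nu_t}.$$
For the other tests put $z_t=0$. Let $\bar z=\frac1n\sum_tz_t$ and $\bar\nu=\log(1/\bar z)$, with the convention $I(0)=I(\infty)=0$. By (1), one of the following holds:

1. $I(\bar\nu)\le AR$.
2. $0<\bar z<1$, and $\psi(s,\bar\nu)\le R(sA+(1-s)B)$ for all $s\in(0,1)$.

When $B=0$ we have $R=C/A$, so case 1 holds. In case 2 we may thus assume $B=\theta$ and $\alpha_{\rm neg}=0$.

**Step 3: Case 1.** Let $O_t\in\{0,1\}$ be the channel input of test $t$. Then $\mathbb P[O_t=0]=z_t+o(1)$ uniformly. For a small $\epsilon>0$, define
$$Q_t=(1-\epsilon)\big(z_tW_0+(1-z_t)W_1\big)+\epsilon\,{\rm Unif}(\mathcal Y),\qquad \imath=\sum_t\log\frac{W_{O_t}(Y_t)}{Q_t(Y_t)}.$$
The summands are bounded. Mutual information is concave in the input law, so
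$$\mathbb E[\imath]\le nI(\bar\nu)+2\epsilon n\le nAR+2\epsilon n.$$
Given the columns, $\imath$ has variance $O(n)$. Changing one light column moves its conditional mean by $O(\Delta)$. The Efron–Stein inequality [16] gives ${\rm Var}[\imath]=O(n+k\Delta^2)$. Hence, for small $\epsilon$, with high probability
$$\imath\le\gamma:=(1-\eta/2)(1-\alpha_{\rm neg})Ak\log p.$$

Success requires that at least $m=k'-\lfloor\alpha_{\rm neg}k\rfloor$ light defectives be accepted. Suppose for a moment that $\mathbf Y$ were drawn from $\prod_tQ_t$, independently of the light columns and their indices. Then any $m$ given light defectives would all be accepted with probability at most $(2p\pi_*/(p-k))^m\le(4\pi_*)^m$. Changing measure on the event $\{\imath\le\gamma\}$, the success probability is at most
$$o(1)+e^\gamma\,2^k(4\pi_*)^m=o(1).$$

The remaining steps treat case 2.

**Step 4: An ambiguous outcome law.** Let $\mathcal Y_0$ be the common support of $W_0$ and $W_1$. Add a symbol $\star$, and put $\tilde P_b=(1-\bar z)\delta_\star+\bar zW_b$. For $s\in(0,1)$, the Gibbs variational formula gives
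$$\min_{\tilde Q}\big\{sD(\tilde Q\|\tilde P_0)+(1-s)D(\tilde Q\|\tilde P_1)\big\}=\psi(s,\bar\nu)/\bar\nu,\tag{7}$$
where $\tilde Q$ ranges over laws on $\{\star\}\cup\mathcal Y_0$. The objective is continuous, convex in $\tilde Q$ and affine in $s\in[0,1]$. By case 2 and the minimax theorem, a single $\tilde Q$ satisfies
$$\bar\nu D(\tilde Q\|\tilde P_0)\le RA,\qquad \bar\nu D(\tilde Q\|\tilde P_1)\le R\theta.$$

Write $\tilde Q=(1-\bar q)\delta_\star+\bar qQ$. Put $d_b=D(Q\|W_b)=O(1)$, with $d_b=0$ if $\bar q=0$. Then $D(\tilde Q\|\tilde P_b)=D_2(\bar q\|\bar z)+\bar qd_b$. We may assume $\bar q\le\bar z$, since otherwise replacing $\bar q$ by $\bar z$ lowers both divergences. Hence $\bar q=q_\kappa(\bar z)$ for some $\kappa\in[0,1]$.

Set $c^*=(1-\eta/2)\,\bar\nu c_\kappa(\bar z)(\log p)/R$. This is $O(\log p)$, because $c_\kappa(z)\le z-\log(1-z)$. The two divergence bounds become
$$c^*\big(\kappa+(1-\kappa)d_0\big)\le(1-\tfrac\eta2)A\log p,\qquad c^*\big(\kappa+(1-\kappa)d_1\big)\le(1-\tfrac\eta2)\theta\log p.\tag{8}$$

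For a light column $\mathbf x$, let $c(\mathbf x)$ be the sum of $c_\kappa(z_t)$ over its live tests. By Lemma 3,
$$\mathbb E_{\mu'}[c(\mathbf x)]=\frac1{k'}\sum_{t\text{ live}}\nu_tc_\kappa(z_t)\le\frac n{k'}\,\bar\nu c_\kappa(\bar z)\le\frac{1-\eta+o(1)}{1-\eta/2}\,c^*.$$
By Markov's inequality, the columns with $c(\mathbf x)\le c^*$ have $\mu'$-mass at least $\eta/3$.

**Step 5: The probability of ambiguity.** A *solo test* of light defective $i$ is a live test that contains it and no other light defective. Let $U_i$ be the number of its solo tests. Put
$$u=(1-\kappa)c^*,\qquad m_1=\lfloor u+\sqrt u\log\log p\rfloor.$$

Condition on $\xi_1=\mathbf x$, where $c(\mathbf x)\le c^*$. Consider independent ${\rm Bernoulli}(q_\kappa(z_t))$ variables indexed by the live tests of $\mathbf x$. Their sum has mean and variance at most $u$, so it is at most $m_1$ with probability $1-o(1)$. Their joint law has divergence at most $\kappa c^*$ from the product of the ${\rm Bernoulli}(z_t)$ laws. By data processing, under the latter product the sum is at most $m_1$ with probability at least
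$$\exp\Big(-\frac{\kappa c^*+\log2}{1-o(1)}\Big)=e^{-\kappa c^*}p^{-o(1)}.\tag{9}$$

Temporarily replace the other $k'-1$ light columns by a ${\rm Poi}(k')$ number of them. The counts of the possible column values are then independent. The indicator that test $t$ is solo is a non-increasing function of these counts, with mean $z_t$. By Lemma 4, the lower bound (9) also holds for the event $U_1\le m_1$.

Only the columns that meet $\mathbf x$ in a live test matter here, and each column does so with probability at most $2\Delta\log^2p/k'$. By Le Cam's Poisson approximation inequality, undoing the replacement costs at most $k^{-1+o(1)}$. By (8), this is of smaller order than (9).

Now average over $\mathbf x$. Since $m_1=O(\log p)$, some $m\le m_1$ satisfies
$$\lambda:=\mathbb P[U_1=m]\ge e^{-\kappa c^*}p^{-o(1)}.$$
Let $\mathcal T\subseteq\mathcal Y_0^m$ be a type class whose type is nearest to $Q$. If $m=0$, as is forced when $\bar q=0$, it consists of the empty sequence. The usual estimate for type classes gives
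$$r_b:=W_b^{\otimes m}(\mathcal T)\ge e^{-md_b}p^{-o(1)}\ge e^{-ud_b}p^{-o(1)}.$$
By (8),
$$\lambda r_0\ge p^{-(1-\eta/2)A-o(1)},\qquad k'\lambda r_1\ge p^{\eta\theta/2-o(1)}.\tag{10}$$
Call $i$ *ambiguous* if $U_i=m$ and the outcomes of its solo tests form a sequence in $\mathcal T$.

**Step 6: Many defectives are ambiguous.** Let $Z=\#\{l:U_l=m\}$, so that $\mathbb EZ=k'\lambda$. Let $Z^{(i)}$ be the value of $Z$ after $\xi_i$ is replaced by an independent copy $\xi_i'$.

For $l\ne i$, this replacement can change $U_l$ only through a live test in $\xi_i\cup\xi_i'$ whose sole occupant other than $i$ is $l$. So at most $2\Delta+1$ of the counts $U_l$ change.

Conversely, fix the original columns and an index $l$. At most $\Delta$ indices $i\ne l$ can affect $l$ through $\xi_i$. In expectation, at most $2\Delta\log^2p$ can affect it through $\xi'_i$. Now $(Z-Z^{(i)})_+$ is at most the number of affected $l$ with $U_l=m$. The Efron–Stein inequality therefore gives
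$${\rm Var}[Z]\le\sum_i\mathbb E(Z-Z^{(i)})_+^2\le(2\Delta+1)(1+\Delta+2\Delta\log^2p)\,\mathbb EZ=p^{o(1)}\,\mathbb EZ.$$

Different defectives have disjoint sets of solo tests. So, given the columns, the number of ambiguous defectives is ${\rm Bin}(Z,r_1)$. By (10) and Chebyshev's inequality, it is at least $k'\lambda r_1/2$ with high probability.

**Step 7: Few ambiguous defectives are accepted.** Let $\mathbf Y^-$ be an outcome vector generated with $\xi_1$ removed. It is independent of $(j_1,\xi_1)$. Given the columns, the laws of $\mathbf Y$ and $\mathbf Y^-$ differ only on the solo tests of defective 1. When that defective is ambiguous, their likelihood ratio is exactly $r_1/r_0$. Hence
$$\mathbb P[1\text{ is ambiguous and accepted}]\le\frac{r_1}{r_0}\,\mathbb P[\phi_{j_1}(\xi_1,\mathbf Y^-)=1]\le\frac{2\pi_*r_1}{r_0}=o(\lambda r_1),$$
where the last step uses (10).

By Markov's inequality, with high probability fewer than $k'\lambda r_1/2$ ambiguous defectives are accepted. Together with Step 6, this shows that some defective is rejected. Since $\alpha_{\rm neg}=0$, the scheme fails. ∎

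## IV. Conclusion

For OR-type noise, (1) is the sharp threshold of separate decoding over all designs with i.i.d. columns, under each of the four recovery criteria. The factor $\log2$ found for Bernoulli testing can be removed by correlating the entries within each column. When false negatives are allowed, codewords on blocks of constant length are enough.

Three questions remain. For general noise models we have proved only achievability. When false negatives are forbidden, we do not know whether $n^*$ can always be reached in polylogarithmic time per item. Finally, the constants in our constructions are large, and we have not examined how much of the gain survives at practical sizes.

## Appendix

### A. Proof of Lemma 1

Let $V_{r,m}=\mathbb EW_{m+{\rm Poi}(r)}$. Then $\partial_rV_{r,m}=V_{r,m+1}-V_{r,m}$. For $r>0$, it follows that
$$\partial_rH(V_{r,m})=H(V_{r,m+1})-H(V_{r,m})+D(V_{r,m+1}\|V_{r,m}).$$
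By data processing, the last term is at most $D(1+{\rm Poi}(r)\|{\rm Poi}(r))\le\log(1+1/r)$, uniformly in $m$. Hence $J(u)=\mathbb ED(V_{\nu-u,K+1}\|V_{\nu-u,K})$ is continuous for $u<\nu$.

The same bound lets us differentiate $H(Y|K)=\mathbb EH(V_{\nu-u,K})$, computed under $P_u^0$, term by term in $u$. The derivative of the Poisson weights cancels the entropy difference above, and leaves $-J(u)$. Since $H(Y|K)$ moves continuously from $H(Y)$ at $u=0$ to $H(Y|N)$ at $u=\nu$, the integral formula follows.

Binomial thinning of the count maps $P^b_\nu$ to $P^b_u$ for both values of $b$. So $J(u)\le J(\nu)$, and $I(\nu)\le\nu J(\nu)$. Finally, $\psi(s,\nu)/(\nu s)$ is the Rényi divergence of order $1-s$ between $P^1_\nu$ and $P^0_\nu$. It tends to $J(\nu)\in[0,\infty]$ as $s\downarrow0$. ∎

### B. Proof of Lemma 3

Let $0<\kappa<1$, and write $q=q_\kappa(z)$ and $\nu=\log(1/z)$. Since $c_\kappa=q/(1-\kappa)$, it suffices to show that $g=\nu q$ is concave in $z$. Put
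$$x=\frac{1-q}{1-z}>1,\qquad \chi=\chi(x)=\frac{x-1}{\log x}\ge1.$$
Then $x\chi'(x)=(x-\chi)/\log x\ge0$.

Implicit differentiation of $D_2(q\|z)=\frac{\kappa}{1-\kappa}q$ gives $q'=\chi q/z$. Therefore
$$g'=\frac qz(\nu\chi-1),\qquad \frac{dx}{dz}=\frac{x-q'}{1-z}\le\frac x{1-z},$$
and
$$\frac{z^2}{q}\,g''=(\chi-1)(\nu\chi-1)-\chi+\nu z\,\chi'(x)\frac{dx}{dz}.$$

We have $\nu z\le1-z$, so the last term is at most $(x-\chi)/\log x$. Also $x\le1/(1-z)$, so $\nu\le(1-z)/z\le1/(x-1)$, and hence $\nu\chi\le1/\log x$. Combining these bounds,
$$\frac{z^2}{q}\,g''\le\frac{\chi-1}{\log x}-(\chi-1)-\chi+\frac{x-\chi}{\log x}=1-\chi\le0.$$

The cases $\kappa=0$ and $\kappa=1$ follow by pointwise limits. A nonnegative concave function on $(0,1)$ remains concave when extended by zero at the endpoints. ∎
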